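\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\usepackage[comma,sort,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{remark}{Remark}

\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\bbc}{{\mathbb C}}
\newcommand{\bbt}{{\mathbb T}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\vep}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\numberwithin{equation}{section}

\begin{document}

\title[Prescribing the limiting spectral distribution]{Prescribing the limiting spectral distribution of a Wigner matrix with dependent entries}
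\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which laws are limiting spectral distributions of symmetric matrices whose entries come from a stationary Gaussian field with a symmetric spectral density. We construct such a field for every finite variance density $\exp(-V(x^2))$ with $V$ operator monotone, and for a compactly supported analogue. We also prove a lower bound that all these limits obey. The construction and the bound meet in several classical families. The density proportional to $\exp(-|x|^\alpha)$ occurs if and only if $\alpha\le2$, the one proportional to $(1-x^2)^\gamma$ if and only if $\gamma\ge1/2$, and the $q$-Gaussian law if and only if $q\ge0$. For $0\le q<1$ the covariances can be taken summable. The normal law, which summable covariances cannot produce, is obtained with covariances in $\ell^p$ for all $p>1$, as a free product convolution with the semicircle law. As a by-product, we find the limit explicitly for the two dimensional discrete Gaussian free field.
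\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

By the theorem of \citet{wig58}, the empirical spectral distribution (ESD) of a large symmetric matrix with i.i.d.\ entries approaches the Wigner semicircle law (WSL). Other limits appear when the entries are correlated. Early results of this kind are due to \citet{KP} and \citet{AZ}. For a stationary Gaussian field with symmetric and summable covariances, \citet{CHS} showed that the limiting spectral distribution (LSD) exists and is compactly supported, and they described its moments and its Stieltjes transform. They identified it in two cases. It is the WSL if the entries of each row are uncorrelated, and a free product convolution with the WSL if the covariance factorizes.

The hypotheses have since been weakened. \citet{CHS2} and \citet{PP} replaced summability by the existence of a spectral density, and \citet{BMP} extended the results to functions of i.i.d.\ variables. Much is also known about the regularity of the limit. It is absolutely continuous away from zero \citep{AEK20}, and under decay and non-degeneracy conditions its singularities are classified \citep{AEK16,AEK17}.

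These results start from the field and describe the law. To know how far the description can be sharpened, one has to know which laws occur. This article therefore starts from the law and looks for the field.

\subsection*{Motivation}

Each of the following families contains the WSL or the normal law, or has the latter as a limit. For which parameters is the law an LSD?

\noindent{\bf Example 1.} The density proportional to $\exp(-|x|^\alpha)$, where $\alpha>0$.

\noindent{\bf Example 2.} The density proportional to $(1+|x|^\alpha)^{-\gamma}$, where $\alpha>0$ and $\alpha\gamma>3$. For $\alpha=2$ these are, up to scale, the Student laws of finite variance.

\noindent{\bf Example 3.} The density proportional to $(1-x^2)^\gamma$ on $(-1,1)$, where $\gamma>-1$.

\noindent{\bf Example 4.} The $q$-Gaussian law, where $-1\le q\le1$. This is the symmetric law whose $2m$-th moment is $\sum_\pi q^{{\rm cr}(\pi)}$. The sum runs over all pair partitions of $\{1,\ldots,2m\}$, and ${\rm cr}(\pi)$ is the number of crossings; see \citet{BKS}.

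We settle the question for all four families. The answer in Example 4 may be unexpected, since only non-crossing partitions enter the moment formula of \citet{CHS}. Nevertheless, for each $q\in[0,1)$ there is a summable covariance for which that formula returns $\sum_\pi q^{{\rm cr}(\pi)}$ for every $m$.

Normal and $q$-Gaussian limits are known for circulant matrices \citep{MMS} and for quantum spin glasses \citep{ES}. In those models crossing partitions contribute, because distant entries are perfectly correlated. In ours the matrices are corners of one stationary field whose correlations tend to zero. We also point out that it is easy to \emph{approximate} the normal law by LSDs, because block diagonal spectral densities give discrete scale mixtures of the WSL. The problem here is to obtain a law exactly, and to find out how fast the covariances can then decay.

\subsection*{Outline of our contribution}

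Let $(Z_{i,j}:i,j\in\bbz)$ be a real, centered, stationary Gaussian field. Put
\begin{equation}\label{eq.An}
A_n:=((Z_{i\wedge j,i\vee j}))_{n\times n}\,,
\end{equation}
and let $\mu_n$ be the ESD of $A_n/\sqrt n$. The results are stated in Section \ref{sec:main}, and Section \ref{sec:prelim} collects the tools. Section \ref{sec:proof} proves the main result, Theorem \ref{t.main}, which constructs a field with a prescribed LSD. Section \ref{sec:lower} proves the lower bound. In Section \ref{sec:summable} we show that the construction yields summable covariances for a class containing the $q$-Gaussian laws with $0<q<1$. Section \ref{sec:normal} gives a second construction of the normal law, with covariances that just fail to be summable. The examples are worked out in Section \ref{sec:example}. Section \ref{sec:ext} treats the massless Gaussian free field, which is not stationary.

\section{The main results}\label{sec:main}

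Write $R(u,v):=E[Z_{0,0}Z_{u,v}]$, and identify $\bbt:=\bbr/\bbz$ with $[-1/2,1/2)$. Let $\cF$ be the set of non-negative $f\in L^1(\bbt^2)$ with $\int f>0$ and $f(x,y)=f(y,x)=f(-x,-y)$. We consider two assumptions.

\noindent{\bf Assumption 1:} There is $f\in\cF$ such that
\[
R(u,v)=\int_{\bbt^2}e^{2\pi i(ux+vy)}f(x,y)\,dx\,dy,\quad u,v\in\bbz\,.
\]
{\bf Assumption 2:} In addition, $\sum_{u,v}|R(u,v)|<\infty$.

Every $f\in\cF$ comes from a field. Up to the normalization of the variance, the fields satisfying both assumptions are those of Theorem 2.1 in \citet{CHS}. (That paper reverses the sign of $u$ in the definition of $R$, which affects neither assumption.) Under Assumption 1 alone, $\mu_n$ converges weakly almost surely to a deterministic symmetric law $\mu_f$; see Section \ref{sec:prelim}. We call a law \emph{attainable} if it equals $\mu_f$ for some $f\in\cF$.

A real function on an open interval $I$ is a \emph{Pick function} on $I$ if it extends holomorphically to $(\bbc\setminus\bbr)\cup I$ with non-negative imaginary part on the upper half plane $\bbc^+$. By L\"owner's theorem, these are the operator monotone functions on $I$.

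\begin{theorem}\label{t.main}
Let $0<b\le\infty$, and let $V$ be a Pick function on $(0,b)$. With the convention $1/\infty=0$, suppose that
\begin{equation}\label{eq.p}
p(x):=\sqrt{1-x^2/b}\;e^{-V(x^2)}\,\one(0<x^2<b)
\end{equation}
is a probability density with finite variance. Then $p(x)\,dx$ is attainable.
\end{theorem}

The next result is the obstruction.

\begin{theorem}\label{t.lower}
Let $X$ have an attainable law. For $\eta>0$, put $\xi:=\eta^2/(\eta^2+X^2)$. Then
\begin{equation}\label{eq.lower}
4E[\xi^3]-3E[\xi^2]\ge\left(E[\xi^2]\right)^3\,,
\end{equation}
with equality for all $\eta$ if the law is a dilation of the WSL. Consequently:
\begin{enumerate}
\item[(a)] $E[X^4]\ge2(E[X^2])^2$;
\item[(b)] if $X$ has a bounded density with $p(x)=p(0)-\kappa x^2+o(x^2)$ as $x\to0$, then $\kappa\ge\pi^2p(0)^3/8$.
\end{enumerate}
\end{theorem}

Under Assumption 2, part (a) is also immediate from the moment formula of \citet{CHS}. It is part (b) that makes the normal law a boundary case.

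The two remaining theorems concern the decay of the covariances.

\begin{theorem}\label{t.sum}
Let $0<b<b_1\le b_2\le\ldots$, where $(b_k)$ is a non-empty finite or infinite sequence of real numbers with $\sum_k1/b_k<\infty$. Then the probability density
\begin{equation}\label{eq.LP}
p(x):=C\sqrt{1-x^2/b}\,\prod_k(1-x^2/b_k)\,\one(x^2<b)
\end{equation}
is the LSD of a field satisfying Assumptions 1 and 2.
\end{theorem}

\begin{theorem}\label{t.normal}
There is a probability measure $\nu$ on $(0,\infty)$ such that
\[
\nu\boxtimes\mu_s=N(0,1)\,,
\]
where $\mu_s$ is the WSL of variance one. Moreover, $N(0,1)$ is the LSD of a field satisfying Assumption 1, with $R(u,v)=R(u,0)R(v,0)$ and
\[
\sum_{u,v}|R(u,v)|^{1+\vep}<\infty\quad\text{for all }\vep>0\,.
\]
\end{theorem}

The exponent cannot be lowered to $1$, because Assumption 2 forces compact support \citep[Remark 3]{CHS}. Laws of the form $\nu\boxtimes\mu_s$ were studied by \citet{PAS}. We do not know of an earlier proof that the normal law is one of them.

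\begin{cor}\label{c.main}
The laws of Examples 1 and 2 are attainable if and only if $\alpha\le2$. Those of Example 3 are attainable if and only if $\gamma\ge1/2$. The $q$-Gaussian law is attainable if and only if $q\ge0$, and it is attainable under Assumption 2 if and only if $0\le q<1$.
\end{cor}

\begin{remark}
We do not characterize all attainable laws. The negative statements concern fields satisfying Assumption 1, and say nothing about singular spectral measures.
\end{remark}

Here is the idea of the proof of Theorem \ref{t.main}. We use spectral densities
\begin{equation}\label{eq.cauchy}
f(x,y)=\frac1{a(x)+a(y)}\,.
\end{equation}
For these the equation for the Stieltjes transform can be solved. Up to a factor $\pi$, the limiting density of the squared eigenvalues is the inverse function of
\[
w(s)=\int_\bbt\frac{2a(x)}{a(x)^2+s^2}\,dx\,.
\]
Thus $p$ determines $w$, and it remains to show that $w$ is a mixture of this form. That is a question about the inverse of $\zeta e^{P(\zeta)}$, where $P$ is a Pick function.

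\section{Some preliminaries}\label{sec:prelim}

For $f\in\cF$, write $(S_fg)(x):=\int f(x,y)g(y)\,dy$. The following is Theorem 1 of \citet{PP}, specialized to Gaussian fields.

\begin{fact}\label{f.PP}
Under Assumption 1, $\mu_n$ converges weakly almost surely to a deterministic law $\mu_f$. For each $z\in\bbc^+$ there is a measurable $g$ on $\bbt$ with $\Im g>0$ and $|g|\le1/\Im z$ such that
\[
-1/g=z+S_fg\ \text{ a.e.},\qquad\int\frac{\mu_f(dt)}{t-z}=\int_\bbt g\,.
\]
\end{fact}

We only use $z=i\eta$ with $\eta>0$. Put
\[
M_f(\eta):=\int\frac{\eta}{\eta^2+t^2}\,\mu_f(dt)\,.
\]
A symmetric law is determined by this transform. Pointwise convergence of the transforms of symmetric laws to that of a symmetric law implies weak convergence.

\begin{lemma}\label{l.v}
Let $f,\tilde f\in\cF$ and $\eta>0$. The law $\mu_f$ is symmetric. The equation
\begin{equation}\label{eq.v}
1/v=\eta+S_fv
\end{equation}
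has an a.e.\ unique positive measurable solution, and $M_f(\eta)=\int v$. Furthermore,
\begin{equation}\label{eq.cont}
|M_f(\eta)-M_{\tilde f}(\eta)|\le\eta^{-3}\|f-\tilde f\|_1\,.
\end{equation}
\end{lemma}

\begin{proof}
Take $z=i\eta$ in Fact \ref{f.PP} and write $g=h+iv$ with $h,v$ real. Then $h/|g|^2=-S_fh$ and $v/|g|^2=\eta+S_fv$. Since $f$ is symmetric,
\[
\int\frac{v|h|}{|g|^2}\le\int v\,S_f|h|=\int|h|\,S_fv=\int\frac{v|h|}{|g|^2}-\eta\int|h|\,.
\]
Hence $h=0$. So $v$ solves \eqref{eq.v}, $M_f(\eta)=\int v$, and $\mu_f$ has the same Stieltjes transform as its reflection.

Now let $v$ and $\tilde v$ be any positive solutions for $f$ and $\tilde f$. Both are at most $1/\eta$. Subtracting the equations $\eta v+vS_fv=1$ and $\eta\tilde v+\tilde vS_{\tilde f}\tilde v=1$ gives
\[
\eta(v-\tilde v)+(vS_fv-\tilde vS_f\tilde v)=\tilde v\,(S_{\tilde f}-S_f)\tilde v\,.
\]
Multiply by $e:={\rm sgn}(v-\tilde v)$ and integrate. The second term on the left contributes
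\[
\frac12\iint f(x,y)\,[e(x)+e(y)]\,[v(x)v(y)-\tilde v(x)\tilde v(y)]\,dx\,dy\,,
\]
whose integrand is non-negative. Thus $\eta\|v-\tilde v\|_1\le\eta^{-2}\|f-\tilde f\|_1$. This gives both uniqueness and \eqref{eq.cont}.
\end{proof}

Let $\cB$ be the class of non-negative Pick functions on $(0,\infty)$, also called complete Bernstein functions. The next statements are standard consequences of Nevanlinna's representation; see Chapters 6 and 7 of \citet{SSV}.

\begin{fact}\label{f.pick}
Each Pick function $P$ on $(0,\infty)$ can be written as
\begin{equation}\label{eq.nev}
P(\zeta)=P(1)+\int_{[0,\infty]}\frac{(1+t)(\zeta-1)}{\zeta+t}\,\sigma(dt)
\end{equation}
with $\sigma$ a finite measure, the integrand being $\zeta-1$ at $t=\infty$. The class $\cB$ is closed under finite pointwise limits. Each $W\in\cB$ can be written as
\begin{equation}\label{eq.cbf}
W(u)=c_0+c_1u+\int_{(0,\infty)}\frac u{1+tu}\,\sigma'(dt)
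\end{equation}
with $c_0,c_1\ge0$ and $\sigma'$ a measure.
\end{fact}

The following lemma is a case of the product theorem of \citet{Uch}. We include a short proof.

\begin{lemma}\label{l.inv}
If $P$ is a Pick function on $(0,\infty)$, then $\zeta\mapsto\zeta e^{P(\zeta)}$ is an increasing bijection of $(0,\infty)$ whose inverse belongs to $\cB$.
\end{lemma}

\begin{proof}
The first claim holds because $P$ is continuous and non-decreasing. Replace $\sigma$ in \eqref{eq.nev} by its image under $t\mapsto(t\vee N^{-1})\wedge N$. As $N\to\infty$, the resulting bijections converge pointwise to the given one, and hence so do their inverses. We may therefore assume that $\sigma$ has compact support in $(0,\infty)$. Then $P$ is bounded on each sector $|\arg\zeta|\le\theta$ with $\theta<\pi$.

For $0\le c\le1$ and $|\Im\ell|<\pi$, put $H_c(\ell):=\ell+cP(e^\ell)$. The number $\Im H_c(\ell)$ has the sign of $\Im\ell$ and at least its modulus. Fix $\lambda$ and $\theta$ with $|\Im\lambda|<\theta<\pi$. For large $T$, no $H_c$ takes the value $\lambda$ on the boundary of the rectangle $|\Re\ell|\le T$, $|\Im\ell|\le\theta$. By the argument principle, $H_1$ takes it inside as often as $H_0$ does, that is, once.

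So $H_1(\ell)=\lambda$ has a unique root $\ell(\lambda)$ in the strip $|\Im\ell|<\pi$, and the root is simple. It is therefore holomorphic in $\lambda$, and its imaginary part has the sign of $\Im\lambda$. The required inverse is $u\mapsto\exp\ell(\log u)$.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

We first compute the LSD for \eqref{eq.cauchy}. The solvability of this kernel has precedents. \citet{BP} showed that complex Wishart matrices with entry variances $1/(a_i+b_j)$ are determinantal, and the formula below is the one that a saddle point analysis of their correlation kernel suggests. Our proof adapts the factorization by which \citet{Cha} solved the $H$-equation of radiative transfer.

\begin{prop}\label{p.exact}
Let $a:\bbt\to(0,\infty)$ be even and measurable, with law $\rho$ under Lebesgue measure. Define $f$ by \eqref{eq.cauchy}, and put
\begin{equation}\label{eq.w}
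w(s):=\int\frac{2a}{a^2+s^2}\,\rho(da),\quad s>0\,.
\end{equation}
Then
\begin{equation}\label{eq.area}
\int_0^\infty w(s)\,ds=\pi,\qquad\int_{\bbt^2}f=\frac1{2\pi}\int_0^\infty w(s)^2\,ds\,.
\end{equation}
If the last integral is finite, then $f\in\cF$ and $\mu_f$ has the density
\begin{equation}\label{eq.dens}
\frac{|x|}\pi\,w^{-1}(x^2)\,\one\left(0<x^2<w(0+)\right)\,,
\end{equation}
where $w^{-1}$ is the inverse function of $w$.
\end{prop}

\begin{proof}
The identities \eqref{eq.area} follow from Tonelli's theorem and
\[
\int_0^\infty\frac{2a\,ds}{a^2+s^2}=\pi,\qquad\int_0^\infty\frac{4aa'\,ds}{(a^2+s^2)(a'^2+s^2)}=\frac{2\pi}{a+a'}\,.
\]
The function $w$ is continuous and decreases strictly to $0$. So if $X$ has the density \eqref{eq.dens}, then $X^2$ is distributed as the ordinate of a uniform point of the region $\{(s,t):s>0,\ 0<t<w(s)\}$. It thus suffices to show that
\begin{equation}\label{eq.M}
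M_f(\eta)=\frac1\pi\int_0^\infty\!\!\int_0^{w(s)}\frac{\eta\,dt\,ds}{\eta^2+t}=\frac\eta\pi\int_0^\infty\log\left(1+\frac{w(s)}{\eta^2}\right)ds\,.
\end{equation}

Suppose first that $\rho=\sum_{j=1}^N\rho_j\delta_{a_j}$, with $\rho_j>0$ and $a_1<\ldots<a_N$. Define
\[
D(\lambda):=\eta^2+\sum_j\frac{2\rho_ja_j}{a_j^2-\lambda^2}=\eta^2+\sum_j\rho_j\left(\frac1{a_j+\lambda}+\frac1{a_j-\lambda}\right)\,.
\]
This function runs from $-\infty$ to $\infty$ on each $(a_j,a_{j+1})$, and from $-\infty$ to $\eta^2$ on $(a_N,\infty)$. So it has $N$ positive zeros $d_1,\ldots,d_N$. Since it is rational of degree $N$ in $\lambda^2$,
\[
D(\lambda)=H(\lambda)H(-\lambda),\qquad H(\lambda):=\eta\prod_j\frac{\lambda+d_j}{\lambda+a_j}=\eta+\sum_j\frac{c_j}{\lambda+a_j}\,,
\]
for some constants $c_j$. Comparing residues at $-a_j$ gives $c_jH(a_j)=\rho_j$. The positive numbers $v_j:=1/H(a_j)$ therefore satisfy
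\[
\frac1{v_i}=\eta+\sum_j\frac{\rho_jv_j}{a_i+a_j}\,,
\]
which is \eqref{eq.v}. By Lemma \ref{l.v} and the expansion of $H$ at infinity,
\[
M_f(\eta)=\sum_jc_j=\eta\sum_j(d_j-a_j)=\frac\eta\pi\int_0^\infty\log\prod_j\frac{s^2+d_j^2}{s^2+a_j^2}\,ds\,.
\]
The product equals $D(is)/\eta^2=1+w(s)/\eta^2$, so \eqref{eq.M} holds in this case.

In general, replace $a$ by $(\lceil Na\rceil/N)\wedge N$, and let $f_N$ and $w_N$ be the corresponding functions. Then $f_N\to f$ pointwise and $f_N\le f+1$, so $f_N\to f$ in $L^1$. Also $w_N\to w$ pointwise, and hence in $L^1(0,\infty)$ by \eqref{eq.area} and Scheff\'e's lemma. In view of \eqref{eq.cont}, both sides of \eqref{eq.M} pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
For $0<t<b$, put
\begin{equation}\label{eq.U}
U(t):=\frac t{\pi^2p(\sqrt t)^2}=\frac t{1-t/b}\cdot\frac{e^{2V(t)}}{\pi^2}\,.
\end{equation}
The M\"obius map $\zeta\mapsto t=\zeta/(1+\zeta/b)$ preserves $\bbc^+$ and sends $(0,\infty)$ onto $(0,b)$. In the variable $\zeta$ we have $U=\zeta e^{P(\zeta)}$, where
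\[
P(\zeta):=2V\left(\zeta/(1+\zeta/b)\right)-2\log\pi
\]
is a Pick function on $(0,\infty)$. By Lemma \ref{l.inv}, $U$ is an increasing bijection from $(0,b)$ to $(0,\infty)$, and its inverse $W$ belongs to $\cB$.

Set $w(s):=W(s^{-2})$. This is a decreasing bijection from $(0,\infty)$ to $(0,b)$, with
\begin{equation}\label{eq.winv}
w^{-1}(t)=U(t)^{-1/2}=\pi p(\sqrt t)/\sqrt t\,.
\end{equation}
Consequently,
\begin{equation}\label{eq.norm}
\int_0^\infty w=\int_0^bw^{-1}(t)\,dt=\pi,\qquad\int_0^\infty w^2=\int_0^b2t\,w^{-1}(t)\,dt=2\pi\int x^2p(x)\,dx\,.
\end{equation}
On the other hand, \eqref{eq.cbf} gives
\[
w(s)=c_0+\frac{c_1}{s^2}+\int_{(0,\infty)}\frac{\sigma'(dt)}{s^2+t}\,.
\]
Since $w$ is integrable, $c_0=c_1=0$. The substitution $t=a^2$ now puts $w$ in the form \eqref{eq.w} for a measure $\rho$ on $(0,\infty)$. The first identity in \eqref{eq.norm} shows that $\rho$ has mass one.

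Let $Q$ be the quantile function of $\rho$, and take
\begin{equation}\label{eq.a}
a(x):=Q(2|x|),\quad0<|x|<1/2\,.
\end{equation}
Proposition \ref{p.exact} applies, by the second identity in \eqref{eq.norm}. By \eqref{eq.winv}, the density \eqref{eq.dens} is $p$.
\end{proof}

\section{The lower bound}\label{sec:lower}

The matrix $F$ in the next proof is the saturated self-energy operator of \citet{AEK17}, evaluated on the imaginary axis.

\begin{proof}[Proof of Theorem \ref{t.lower}]
Let $X$ have the law $\mu_f$, and write $M:=M_f$. Differentiation under the integral sign gives
\[
M-\eta M'=\frac2\eta E[\xi^2],\qquad M''=\frac2{\eta^3}E[4\xi^3-3\xi^2]\,.
\]
Hence \eqref{eq.lower} is equivalent to
\begin{equation}\label{eq.diff}
M''\ge\tfrac14(M-\eta M')^3\,.
\end{equation}
The inequality \eqref{eq.lower} is preserved by weak limits. By \eqref{eq.cont}, we may thus replace $f$ by its averages over the squares of the grid $(N^{-1}\bbz)^2$. Then \eqref{eq.v} reads $1/v=\eta+Sv$ for a vector $v\in(0,\infty)^N$ and a symmetric matrix $S$ with non-negative entries. Operations on vectors are coordinatewise, and $\av\cdot$ denotes the average of the coordinates. In particular $M=\av v$.

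Put $F_{ij}:=v_iS_{ij}v_j$. This matrix is symmetric and has non-negative entries, and its row sums are $1-\eta v_i<1$. So $I+F$ is invertible. By the implicit function theorem $v$ is smooth in $\eta$, and
\[
v'=-vy,\qquad\text{where }y+Fy=v\,.
\]
Thus $-M'=\av{vy}=\av{v\,(I+F)^{-1}v}$. Since $F'_{ij}=-(y_i+y_j)F_{ij}$, a second differentiation gives
\begin{equation}\label{eq.cube}
M''=2\av{vy^2}-2\av{y^2Fy}=2\av{y^3}\,.
\end{equation}
Averaging $y+Fy=v$ gives $2\av y-\eta\av{vy}=M$. Hence
\begin{equation}\label{eq.k}
k:=\av y=\tfrac12(M-\eta M')>0\,.
\end{equation}

It remains to prove that $\av{y^3}\ge k^3$. Jensen's inequality does not apply directly, because $y$ may have negative coordinates. Define
\[
\phi(s):=s^3-3k^2s+2k^3=(s-k)^2(s+2k),\qquad\psi(s):=\phi(s)\one(s\ge k)\,.
\]
Then $\phi(s)\ge\psi(s)-\psi(-s)$ for all $s$. Indeed, the two sides agree for $s\ge k$, the right side vanishes for $|s|\le k$, and their difference is $4k^3$ for $s\le-k$. The function $\psi$ is non-negative, non-decreasing and convex, and $\psi(0)=0$. Since $-y\le Fy$ and the row sums of $F$ are below one,
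\[
\av{\psi(-y)}\le\av{\psi(Fy)}\le\av{F\psi(y)}\le\av{\psi(y)}\,.
\]
Therefore $\av{y^3}-k^3=\av{\phi(y)}\ge0$. With \eqref{eq.cube} and \eqref{eq.k}, this proves \eqref{eq.diff}. If $f$ is constant, then so is $y$, and equality holds.

For (a), write $m_j:=E[X^j]$, assume $m_4<\infty$, and let $\vep:=\eta^{-2}\to0$. Up to $o(\vep^2)$, the two sides of \eqref{eq.lower} are
\[
1-6m_2\vep+15m_4\vep^2\qquad\text{and}\qquad1-6m_2\vep+(9m_4+12m_2^2)\vep^2\,.
\]
So $m_4\ge2m_2^2$.

For (b), put $K(s):=2(1-3s^2)/(1+s^2)^3$, so that $\int K=0$ and $\int s^2K(s)\,ds=-2\pi$. The hypotheses imply $|p(x)-p(0)|\le Cx^2$. By dominated convergence, as $\eta\to0$,
\begin{align*}
M''(\eta)&=\int K(s)\,\frac{p(\eta s)-p(0)}{\eta^2}\,ds\longrightarrow2\pi\kappa\,,\\
M(\eta)-\eta M'(\eta)&=\int\frac{2p(\eta s)}{(1+s^2)^2}\,ds\longrightarrow\pi p(0)\,.
\end{align*}
The claim now follows from \eqref{eq.diff}.
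\end{proof}

\section{Summable covariances}\label{sec:summable}

We need two classical results; see \citet{Kat}. By Zygmund's theorem, a H\"older continuous function of bounded variation on $\bbt$ has an absolutely convergent Fourier series. By Wiener's lemma, if a nowhere vanishing function on a torus has an absolutely convergent Fourier series, then so does its reciprocal.

\begin{proof}[Proof of Theorem \ref{t.sum}]
The density \eqref{eq.LP} has the form \eqref{eq.p}, with the Pick function $V(t)=-\log C-\sum_k\log(1-t/b_k)$. Let $U$, $W$, $\rho$ and $a$ be as in the proof of Theorem \ref{t.main}. We shall show that the support of $\rho$ is a compact interval in $(0,\infty)$, and that for some $c,m>0$,
\begin{equation}\label{eq.holder}
\rho(I)\ge c|I|^m\quad\text{for every subinterval $I$ of the support.}
\end{equation}
The function \eqref{eq.a} then extends to a positive H\"older continuous function of bounded variation on $\bbt$. The two results above show that \eqref{eq.cauchy} has summable Fourier coefficients, which is Assumption 2.

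Here $U$ is meromorphic on $\bbc$, and
\[
W(u)=\int\frac{2au}{1+a^2u}\,\rho(da)
\]
is holomorphic off $\Sigma\cup\{0\}$, where $\Sigma:=\{-a^{-2}:a>0,\ a\in{\rm supp}\,\rho\}$. By analytic continuation, $U(W(u))=u$ there. If $W$ extends continuously from $\bbc^+$ to an open interval of the negative axis, then Stieltjes inversion shows that on the corresponding interval
\begin{equation}\label{eq.rho}
\rho(da)=\pi^{-1}\Im W(-a^{-2})\,da\,.
\end{equation}

\noindent{\bf Step 1:} \emph{$|W|<b_1$ on $\bbc^+$.} Let $u\in\bbc^+$ and $t:=W(u)\in\bbc^+$. Continuing the logarithm of \eqref{eq.U} from the positive axis gives
\[
\pi>\arg u=\arg t+\arg\frac1{1-t/b}+2\sum_k\arg\frac1{1-t/b_k}\,,
\]
with all arguments in $(0,\pi)$. The first two terms on the right are the angles at $0$ and $b$ of the triangle with vertices $0,b,t$. The angle of this triangle at $t$ thus exceeds $\arg(1/(1-t/b_1))$. So in the larger triangle with vertices $0,b_1,t$, the angle at $t$ exceeds the angle at $b_1$. Comparing the opposite sides gives $|t|<b_1$.

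\noindent{\bf Step 2:} \emph{$\Sigma$ is a compact interval.} The function
\[
\frac{tU'(t)}{U(t)}=\frac b{b-t}+2\sum_k\frac t{b_k-t}
\]
is strictly increasing on $(-\infty,b)$ and on $(b,b_1)$. It is negative near $-\infty$, equals $1$ at $0$, and runs from $-\infty$ to $\infty$ on $(b,b_1)$. So it has exactly two zeros below $b_1$, namely $t_-<0$ and $t_+\in(b,b_1)$, and
\begin{equation}\label{eq.set}
\{t<b_1:U(t)<0<U'(t)\}=(t_-,0)\cup(b,t_+)\,.
\end{equation}
With $u_\pm:=U(t_\pm)<0$, the image of this set under $U$ is $J:=(u_-,0)\cup(-\infty,u_+)$.

The function $U$ has a positive derivative on $(t_-,b)$, and so does $-1/U$ on $(0,t_+)$. Their real analytic inverses continue $W$ from $\bbc^+$ across $J$, with real values on $J$. By \eqref{eq.rho}, $\Sigma$ does not meet $J$.

Conversely, let $u<0$ with $u\notin\Sigma$. Then $t:=W(u)$ is real and $W'(u)>0$, so $U(t)<0<U'(t)$. Also $t<b_1$, by Step 1 and because $b_1$ is a pole of $U$. Now \eqref{eq.set} gives $u\in J$. Thus $\Sigma=(-\infty,0)\setminus J=[u_+,u_-]$.

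\noindent{\bf Step 3:} \emph{Proof of \eqref{eq.holder}.} Fix $u_0<0$. By Step 1, the limit points of $W(u)$ as $u\to u_0$ in $\bbc^+$ form a non-empty compact connected set. This set lies in the discrete set $U^{-1}(\{u_0\})$, so it is a single point $t_0$. Hence $W$ extends continuously to the whole negative axis, and \eqref{eq.rho} holds everywhere.

Near $t_0$ we can write $U-u_0=\chi^j$, with $\chi$ conformal and $j\ge1$. So near $u_0$, the function $W$ is a convergent power series in a branch of $(u-u_0)^{1/j}$. On each side of $u_0$, therefore, $\Im W$ either vanishes identically near $u_0$, or is bounded below near $u_0$ by a positive multiple of a power of $|u-u_0|$. The first alternative is impossible on a side lying in $\Sigma$. By Step 2 and compactness, the continuous density \eqref{eq.rho} has finitely many zeros on the support of $\rho$, each of finite order. This implies \eqref{eq.holder}.
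\end{proof}

\section{The normal law as a free product convolution}\label{sec:normal}

Theorem \ref{t.main} already produces the normal law. To obtain the decay asserted in Theorem \ref{t.normal}, we now produce it from a spectral density of the form $r(x)r(y)$. In this section $X$ is standard normal, and
\[
N(y):=\int_0^\infty se^{-ys-s^2/2}\,ds,\quad y\in\bbc\,.
\]
This function is entire, it is positive and decreasing on $\bbr$, and $N(0)=1$. The formula $y/(y^2+X^2)=\int_0^\infty e^{-ys}\cos(sX)\,ds$ and an integration by parts give
\begin{equation}\label{eq.N1}
N(y)=E\left[\frac{X^2}{y^2+X^2}\right],\quad\Re y>0\,.
\end{equation}
Integrating over the whole line gives
\begin{equation}\label{eq.N2}
N(y)=N(-y)-\sqrt{2\pi}\,ye^{y^2/2}\,.
\end{equation}
By Watson's lemma, after a rotation of the path of integration,
\begin{equation}\label{eq.N3}
N(y)\sim y^{-2}\quad\text{as }y\to\infty,\text{ uniformly in }|\arg y|\le2\pi/3\,.
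\end{equation}

\begin{lemma}\label{l.normal}
There is a probability measure $\nu$ on $(0,\infty)$ with mean one such that, for all $y>0$,
\begin{equation}\label{eq.nu}
N(y)=\int\frac r{\tau+r}\,\nu(dr),\qquad\text{where }\tau:=y/\sqrt{N(y)}\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $h(y):=N(y)/y^2$ and
\[
\Omega:=\{y\in\bbc^+:\Im y^2>-\pi\}\,.
\]
The boundary of $\Omega$ consists of the real axis and a branch $\Gamma$ of a hyperbola in the second quadrant.

\noindent{\bf Step 1:} \emph{$\Im h<0$ on $\Gamma$.} For $y\in\Gamma$, write $y^2=-s-i\pi$ with $s$ real. By \eqref{eq.N1} and \eqref{eq.N2},
\[
h(y)=\frac1{y^2}-E\left[\frac1{y^2+X^2}\right]+\frac{i\sqrt{2\pi}\,e^{-s/2}}y\,,
\]
and therefore
\[
\Im h(y)=\frac\pi{|y|^4}-\pi E\left[|y^2+X^2|^{-2}\right]-\sqrt{2\pi}\,e^{-s/2}\,\frac{|\Re y|}{|y|^2}\,.
\]
We have $E|y^2+X^2|^2=|y|^4+3-2s$. If $s\ge3/2$, Jensen's inequality shows that the second term cancels at least the first. Suppose that $s<3/2$. Since $|y|^2\ge\pi$, we get $(\Re y)^2=(|y|^2-s)/2\ge|y|^2/4$. The third term then has modulus at least $\sqrt{2\pi}\,e^{-3/4}/(2|y|)>0.59/|y|$. The first is at most $\pi^{-1/2}/|y|<0.57/|y|$. This proves Step 1.

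\noindent{\bf Step 2:} \emph{Inversion of $h$.} Let $\vep$ be small and $T$ large. Go once counterclockwise around the boundary of $\Omega\cap\{\vep<|y|<T\}$, starting at $\vep$, and follow a continuous branch of $\ell:=-\frac12\log h$ that is real at the start. The boundary has six pieces.
\begin{enumerate}
\item On $[\vep,T]$ we have $\Im\ell=0$.
\item On the arc $|y|=T$ from $T$ to $\Gamma$, \eqref{eq.N3} gives $\ell=2\log y+o(1)$. So $\Re\ell$ is large and positive, and $\Im\ell$ ends at $\pi+o(1)$.
\item Along $\Gamma$, Step 1 then confines $\Im\ell$ to $(\pi,3\pi/2)$.
\item On the short arc $|y|=T$ from $\Gamma$ to $-T$, \eqref{eq.N2} gives $h\sim-\sqrt{2\pi}\,e^{y^2/2}/y$, where $-\pi\le\Im y^2\le0$. So $\Im\ell$ stays in $[\pi-o(1),5\pi/4+o(1)]$. It ends at $\pi$, because $h(-T)>0$.
\item On $[-T,-\vep]$ we have $h>0$, so $\Im\ell=\pi$.
\item On the small semicircle, $\ell=\log y+o(1)$. So $\Re\ell$ is large and negative, and $\Im\ell$ returns to $0$.
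\end{enumerate}
Since $\ell$ returns to its initial value, $h$ has no zeros in $\Omega$, and $\ell$ is holomorphic there. Fix $\lambda$ with $0<\Im\lambda<\pi$. For small $\vep$ and large $T$, the image of the contour under $\ell$ meets the horizontal line through $\lambda$ only on piece (2), to the right of $\lambda$, and on piece (6), to the left. So it winds once around $\lambda$.

Hence for each $\tau\in\bbc^+$, the equation $\ell(y)=\log\tau$ has a unique root $y(\tau)\in\Omega$. The root is simple, so it is holomorphic in $\tau$. On $(0,\infty)$, the function $e^{\ell(y)}=y/\sqrt{N(y)}$ is a bijection onto $(0,\infty)$ with positive derivative. By uniqueness, its inverse continues $y(\tau)$ across the positive axis.

\noindent{\bf Step 3:} \emph{The representation.} Put $\Psi(\tau):=N(y(\tau))=y(\tau)^2/\tau^2$. The function
\[
\theta(\tau):=2\arg y(\tau)-2\arg\tau
\]
is a branch of $\arg\Psi$, and it is bounded and harmonic on $\bbc^+$. It tends to $0$ at each point of the positive axis. Its upper limit at each point of the negative axis is at most $0$, since $\arg y<\pi$. By the maximum principle for bounded harmonic functions, $\theta\le0$.

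Next we show that $\theta>-\pi$. This is clear if $\arg y(\tau)\ge\pi/2$. On the open first quadrant, \eqref{eq.N1} gives $\Im N<0$. So the branch $2\arg y-2\Im\ell(y)$ of $\arg N(y)$, which vanishes on the positive axis, lies in $(-\pi,0)$ there. This covers the remaining case.

Thus $\Im\Psi\le0$ on $\bbc^+$. By Schwarz reflection, $u\mapsto\Psi(1/u)$ belongs to $\cB$, and \eqref{eq.cbf} gives
\[
\Psi(\tau)=c_0+\frac{c_1}\tau+\int_{(0,\infty)}\frac{\sigma'(dr)}{\tau+r}\,.
\]
Since $\Psi(\infty)=0$ and $\Psi(0+)=1$, we get $c_0=c_1=0$, and $\nu(dr):=\sigma'(dr)/r$ is a probability measure satisfying \eqref{eq.nu}. By \eqref{eq.N3}, its mean is $\lim_{\tau\to\infty}\tau\Psi(\tau)=\lim_{y\to\infty}y\sqrt{N(y)}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.normal}]
Let $r$ be an even function on $\bbt$, non-increasing on $(0,1/2)$, whose law is $\nu$. Put $f(x,y):=r(x)r(y)$. Then $f\in\cF$, $R(0,0)=1$ and $R(u,v)=R(u,0)R(v,0)$.

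Fix $\eta>0$, and set $g:=\sqrt{N(\eta)}$, $\tau:=\eta/g$ and $v:=1/(\eta+gr)$. By \eqref{eq.nu}, $\int rv=N(\eta)/g=g$. So $v$ solves \eqref{eq.v}. By Lemma \ref{l.v} and \eqref{eq.N1},
\[
\eta M_f(\eta)=\int\frac\tau{\tau+r}\,\nu(dr)=1-N(\eta)=E\left[\frac{\eta^2}{\eta^2+X^2}\right]\,.
\]
Hence $\mu_f$ is the standard normal law.

Theorem 8.1 of \citet{CHS} states that the LSD of a variance one field with spectral density $r(x)r(y)$ is $\nu\boxtimes\mu_s$, where $\nu$ is the law of $r$. This proves the first claim. Proposition 8.1 of the same paper states that $\nu\boxtimes\mu_s$ has a finite $2k$-th moment if and only if $\nu$ has a finite $k$-th moment. So all moments of $\nu$ are finite, and monotonicity gives $r(x)\le C_\delta|x|^{-\delta}$ for each $\delta\in(0,1)$. For $u>2$, split the integral below at $1/u$ and apply the second mean value theorem to the outer part:
\[
|R(u,0)|=2\left|\int_0^{1/2}r(x)\cos(2\pi ux)\,dx\right|\le2\int_0^{1/u}r+\frac{2r(1/u)}{\pi u}=O(u^{\delta-1})\,.
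\]
Since $\delta$ is arbitrary, the summability claim follows.
\end{proof}

\section{Special cases and examples}\label{sec:example}

We return to the examples of Section \ref{sec:intro}. The next three paragraphs prove Corollary \ref{c.main}. Additive constants in $V$ are omitted.

\noindent{\bf Examples 1 and 2.} If $\alpha\le2$, then $t^{\alpha/2}$ and $\gamma\log(1+t^{\alpha/2})$ are Pick functions on $(0,\infty)$, and Theorem \ref{t.main} applies with $b=\infty$. If $\alpha>2$, then $p(x)=p(0)+o(x^2)$ with $p(0)>0$, which Theorem \ref{t.lower}(b) forbids. In particular, among the powers $V(t)=t^{\alpha/2}$, operator monotonicity is necessary as well as sufficient.

\noindent{\bf Example 3.} If $\gamma\ge1/2$, apply Theorem \ref{t.main} with $b=1$ and $V(t)=-(\gamma-\frac12)\log(1-t)$. If $\gamma<1/2$, then
\[
\frac{E[X^4]}{(E[X^2])^2}=\frac{3(2\gamma+3)}{2\gamma+5}<2\,,
\]
which Theorem \ref{t.lower}(a) forbids.

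\noindent{\bf Example 4.} The second and fourth moments are $1$ and $2+q$, so $q\ge0$ is necessary. The case $q=0$ is Wigner's theorem. The case $q=1$ is the normal law, which is attainable but has unbounded support, so it is excluded under Assumption 2. For $0<q<1$, the density \citep{BKS} is \eqref{eq.LP} with
\[
b=\frac4{1-q},\qquad b_k=\frac{(1+q^k)^2}{(1-q)q^k},\quad k\ge1\,,
\]
and Theorem \ref{t.sum} applies.

Proposition \ref{p.exact} can also be read in the forward direction. It then solves a natural field that is covered by neither of the two special cases in \citet{CHS}.

\noindent{\bf Example 5.} The discrete Gaussian free field of mass $m>0$ has the spectral density
\begin{equation}\label{eq.gff}
f_m(x,y):=\left(m^2+4-2\cos2\pi x-2\cos2\pi y\right)^{-1}\,.
\end{equation}
This is \eqref{eq.cauchy} with $a(x)=c-2\cos2\pi x$ and $c:=2+m^2/2$. Its LSD has the density \eqref{eq.dens}, where $w$ is
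\[
w_m(s)=2\Re\int_\bbt\frac{dx}{c+is-2\cos2\pi x}=2\Re\frac1{\sqrt{(c+is)^2-4}}\,,
\]
with the principal square root. The support is the interval $x^2\le2/\sqrt{c^2-4}$. Matrices sampled from lattice models of statistical mechanics have recently been considered by \citet{OSM}.

\section{An extension of Example 5}\label{sec:ext}

The massless free field is not stationary, and the variance of its entries is unbounded. It nevertheless has an LSD on the same scale $\sqrt n$. Let $f_0$ be given by \eqref{eq.gff} with $m=0$. Let $Z$ be the centered Gaussian field with $Z_{0,0}=0$ and
\begin{equation}\label{eq.incr}
E\left[(Z_{i+u,j+v}-Z_{i,j})^2\right]=\int_{\bbt^2}\left(2-2\cos2\pi(ux+vy)\right)f_0(x,y)\,dx\,dy\,.
\end{equation}
Define $A_n$ by \eqref{eq.An}, and $\mu_n$ as before.

\begin{theorem}\label{t.gff}
As $n\to\infty$, $\mu_n$ converges weakly in probability to the law with density $|x|s(x)/\pi$, where $s=s(x)$ is the positive solution of
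\[
x^4=\frac{2\left(\sqrt{s^2+16}-s\right)}{s(s^2+16)}\,.
\]
This density is asymptotic to $1/(2\pi|x|^3)$ as $|x|\to\infty$.
\end{theorem}

\begin{proof}
Let $w_0$ be the function of Example 5 with $c=2$. It still has the form \eqref{eq.w}, so its integral is $\pi$. By Scheff\'e's lemma, $w_m\to w_0$ in $L^1$ as $m\to0$. Hence $\mu_{f_m}$ converges to the law \eqref{eq.dens} with $w=w_0$. With $\omega:=4is-s^2$, we have $w_0(s)^2=2(|\omega|+\Re\omega)/|\omega|^2$, which is the stated expression. As $s\to0$ it is asymptotic to $1/(2s)$, which gives the tail.

It remains to compare the matrices. The field $Z$ has the law of $Z^{(m)}-Z^{(m)}_{0,0}+Y$. Here $Z^{(m)}$ is the field of Example 5, and $Y$ is an independent field defined like $Z$, with $f_0-f_m\ge0$ in place of $f_0$. Let $\mu_n^{(m)}$ be the ESD corresponding to $Z^{(m)}$.

Fix an integer $K\ge1$ and put $[i]:=K\lceil i/K\rceil$. The symmetric matrix with entries $Y_{[i]\wedge[j],[i]\vee[j]}-Z^{(m)}_{0,0}$ is constant on $K\times K$ blocks, so its rank is at most $n/K+1$. By \eqref{eq.incr} and dominated convergence,
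\[
\delta(m,K):=\sup_{i,j}E\left[(Y_{i,j}-Y_{[i],[j]})^2\right]\longrightarrow0\quad\text{as }m\to0\,.
\]
For the L\'evy distance $L$ between the ESDs of symmetric $n\times n$ matrices $B$ and $B'$, one has $L\le n^{-1}{\rm rank}(B-B')$ and $L^3\le n^{-1}{\rm Tr}\,(B-B')^2$; see Theorem A.43 and Corollary A.41 of \citet{BS}. Therefore
\[
E\left[L(\mu_n,\mu_n^{(m)})\right]\le\frac1K+\frac1n+\delta(m,K)^{1/3}\,.
\]
Let $n\to\infty$, then $m\to0$, and finally $K\to\infty$.
\end{proof}

\end{document}
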